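# Knapsack interdiction with few distinct weights needs doubly exponential time under ETH, even in unary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three bilevel knapsack variants on instances with few different items. Our main result concerns the interdiction variant with $d$ distinct follower's weights and arbitrary leader's weights. On inputs of length $L$, it can be solved in time $L^{O(d)}$ by enumeration, and we also solve it in time $2^{2^{O(d)}}L^{O(1)}$. Assuming the exponential time hypothesis (ETH), we prove that for some $\delta>0$ no algorithm runs in time $2^{2^{\delta d}}L^{\delta d+O(1)}$, even if all numbers are encoded in unary. Hence both running times are optimal up to the constant in front of $d$, and they cannot be traded against each other. The other two variants obey the same bounds under binary encodings, with $d$ the number of distinct items.

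**Key words.** bilevel programming, knapsack problem, interdiction, unary encoding, exponential time hypothesis

**AMS subject classifications.** 90C27, 90C60, 68Q17

## 1. Introduction

A bilevel problem is a game with two moves. The *leader* fixes some variables, and the *follower* then solves an optimization problem that depends on them. Caprara, Carvalho, Lodi, and Woeginger [5] classified three such games in which the follower packs a knapsack. In variant DeRi [8] the leader sets the capacity, in variant MACH [22] he packs his own items first, and in the interdiction variant DNeg [9] he takes items away from the follower.

All three variants are $\Sigma_2^p$-complete under binary encodings. Under unary encodings DeRi and MACH are polynomially solvable, while DNeg is NP-complete; furthermore, DNeg has an approximation scheme [5]. Later work extended this scheme to general profits [6], and the $\Sigma_2^p$-hardness of knapsack interdiction to unit costs [4].

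The NP-hardness proof for unary DNeg encodes a graph by a Sidon sequence, and so spends a new weight on every vertex and every edge. We ask how far the number $d$ of distinct weights can be reduced, and how the running time must depend on it. Under ETH, the Sidon construction gives a dependence of $2^{\Omega(d)}$.

**Standard and bilevel problems with few item types.** The standard knapsack problem with $d$ distinct weights is solvable in time $d^{O(d)}L^{O(1)}$, where $L$ is the input length; see Etscheid et al. [12]. The corresponding tool for bilevel problems is parametric integer programming, due to Kannan [18] and Eisenbrand and Shmonin [11]. It gives polynomial algorithms in fixed dimension [19] as well as fixed-parameter algorithms [7]. The known algorithms are doubly exponential in the dimension; see the discussion by Bach et al. [1].

The closest lower bounds that we know are due to Kowalik et al. [20] for integer cones and to Jansen, Ohnesorge, and Pirotton [16] for high-multiplicity bin packing. Both are doubly exponential, and both squeeze an NP-hard problem into logarithmic dimension. The instances in [16] have binary encoded sizes and multiplicities with exponentially many bits in $d$. This route is closed for the problems in [5], whose items are listed one by one. These can be solved in time $L^{O(d)}$, so NP-hardness for $d=O(\log L)$ would put NP into quasi-polynomial time.

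**Our contributions.** Our main result (Theorem 4.1) is that, under ETH, there is a constant $\delta>0$ for which *unary* DNeg with $d$ distinct follower's weights cannot be solved in time

$$2^{2^{\delta d}}\cdot L^{\delta d+O(1)}. \tag{1}$$

Note that (1) is a product. Even an algorithm that is granted a doubly exponential factor $2^{2^{\delta d}}$ must keep an exponent of $L$ that is linear in $d$, as plain enumeration does. The same lower bound holds for DeRi and MACH in binary encoding, with $d$ the number of distinct items (Theorem 3.1).

The reduction turns a formula of size $N$ into an instance with $O(\log N)$ follower's weights of $O(N/\log N)$ bits each. These weights have too few bits to record the formula. We therefore store the formula in the leader's weights. The leader always takes the cheapest items of a given follower's weight, so his weights can only express *convex* cost functions. We make an arbitrary 0-1 table convex by adding $v^2$, and then refund a number $t$ that the leader claims to be $v^2$. The follower audits this claim by a discrete Fourier transform, which turns out to fit into a very small knapsack instance.

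To show that (1) is the right bound, we solve all three variants in time $2^{2^d d^{O(1)}}L^{O(1)}$ (Theorem 5.1). Fixed-parameter tractability as such follows from the earlier methods cited above; we give a direct proof because we need the explicit bound. Together, the results locate a jump in complexity. Instances with $d\le(1-\varepsilon)\log\log L$ are polynomially solvable. Under ETH, a constant factor more item types already rules out time $L^{o(\log\log L)}$ (Corollary 5.4).

**Organization of this paper.** Section 2 fixes notation and introduces a small programming language for the follower. Sections 3 and 4 prove the lower bounds under binary and unary encodings. Section 5 contains the algorithm, and section 6 lists open questions.

## 2. Definitions and preliminaries

Logarithms are binary. For a given base, $v[j]$ denotes the digit of the integer $v$ in position $j$, counted from $0$.

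### 2.1. The three variants

As in [5], all coefficients are nonnegative rationals, and they are integers under unary encodings. Items are selected by 0-1 vectors.

- **DeRi.** The leader picks an integer $x$ between the integers $C$ and $C'$. The follower maximizes $b\cdot y$ subject to $b\cdot y\le x$. The leader wants to maximize $Ax+a\cdot y$.
- **MACH.** The leader picks a selection $x$ of his own items. The follower maximizes $b'\cdot y$ subject to $c'\cdot y\le C-c\cdot x$. The leader wants to maximize $a\cdot x+a'\cdot y$.
- **DNeg.** The leader picks a selection $x$ with $a\cdot x\le A$. The follower maximizes $b\cdot y$ subject to $b\cdot y\le B$ and $y_i\le1-x_i$ for all $i$. The leader wants to minimize $b\cdot y$.

The follower breaks ties in favor of the leader in the *optimistic* scenario, and against him in the *pessimistic* scenario. Our results hold in both.

The input lists all $n$ items individually and has length $L$. In DeRi and MACH, two items have the same *type* if they have the same owner and the same coefficients. In DNeg, two items have the same type if they have the same follower's weight $b_i$. The number of types is $d$.

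### 2.2. The exponential time hypothesis

All our reductions start from the following problem.

> **Problem:** SPARSE-SAT
>
> **Instance:** A power of two $N$; a formula in conjunctive normal form with at most $N$ variables and at most $N$ clauses. Each clause has at most three literals, and each variable occurs in at most three clauses.
>
> **Question:** Is the formula satisfiable?

By sparsification [14] and Tovey's transformation [23], ETH implies that there is a $\gamma>0$ such that SPARSE-SAT cannot be solved in time $O(2^{\gamma N})$. We assume throughout that $N$ is large, and we let $\ell$ be the power of two with $\log N\le\ell<2\log N$.

### 2.3. Programs and tests

A *program* works on nonnegative integer variables. Each variable has a declared range $\{0,\dots,u\}$, which must contain its value in every run. Apart from the inputs, each variable is defined by one instruction of the following kinds:

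1. Guess an arbitrary value in the range.
2. Form an affine combination of earlier variables with constant integer coefficients.
3. Form the quotient and the remainder of an earlier variable under division by a positive integer constant.
4. Multiply an earlier variable by an earlier 0-1 variable.

One 0-1 variable is the output. The *size* of a program is its number of instructions. The *length* of an instruction is $\log(2+S)$, where $S$ is the sum of the absolute values of its constants and of the range bounds of its variables. The length of a program is the total length of its instructions. Size will turn into the number of item types, and length into the number of bits of the weights.

Boolean operations take $O(1)$ instructions. So do comparisons: for $v,v'\le u$, the quotient of $v-v'+u+1$ by $u+1$ tells whether $v\ge v'$. Part (a) of the next lemma is the halving construction from [16].

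**Lemma 2.1.** *There are programs for the following tasks.*

*(a) Given $v<\beta^m$ and $j<m$, compute $v[j]$ in base $\beta$, where $\beta\ge2$ and the power of two $m$ are constants of the program. The size is $O(\log m)$ and the length is $O(m\log\beta)$.*

*(b) Given $i<k$, compute entry $T_i$ of a list of constants $T_0,\dots,T_{k-1}<2^w$. The size is $O(k)$ and the length is $O(w+k\log k)$.*

*(c) Multiply two $k$-bit variables. The size is $O(k)$ and the length is $O(k^2)$.*

*Proof.* (a) Divide to obtain $j=(m/2)e+j'$ and $v=\beta^{m/2}v_1+v_0$. Continue with position $j'$ of $v_0+ev_1-ev_0$, which has $m/2$ digits. The length bounds of the successive steps form a geometric series.

(b) Compute the indicator bits $e_0,\dots,e_{k-1}$ of $i$ by comparisons, and form $\sum_jT_je_j$.

(c) Split one factor into bits, multiply each bit by the other factor, and add the results with coefficients $2^j$. $\square$

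Now consider $G$ *registers* holding integers $x_0,\dots,x_{G-1}\in\{0,\dots,h\}$, where $h\ge1$. A *test* with $r$ queries is a program with inputs $\iota_1,\dots,\iota_r<G$ and $z_1,\dots,z_r\le h$. The vector $x$ *fails* the test if some run with $z_1=x_{\iota_1},\dots,z_r=x_{\iota_r}$ has output $1$. Otherwise it *passes*. We always have $r\le5$.

### 2.4. From programs to items

Every instruction can be written as $O(1)$ linear equations in bounded integer variables. This is clear for the first three kinds. If $v\le u$ and $e\in\{0,1\}$, then $v'=ev$ is equivalent to

$$0\le v'\le v,\qquad v'\le ue,\qquad v'\ge v-u(1-e),$$

and we add three slack variables with range bound $u$. The solutions of the resulting system are exactly the runs of the program.

For variables $0\le y_j\le u_j$, the *height* of an affine function $\alpha_0+\sum_j\alpha_jy_j$ is $1+|\alpha_0|+\sum_j|\alpha_j|u_j$. For a program of length $\lambda$, the product of the heights of its equations is $2^{O(\lambda)}$. We merge equations in the classical way.

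**Lemma 2.2.** *Let $E_1,\dots,E_k$ be affine functions with integer coefficients and heights $H_1,\dots,H_k$, and let $\Phi=\sum_iH_1\cdots H_{i-1}E_i$.*

*(a) At an integer point within the ranges, $\Phi$ vanishes if all $E_i$ vanish. Otherwise it has the sign of the last nonvanishing $E_i$.*

*(b) The height of $\Phi$ is at most $H_1\cdots H_k$.*

*(c) A variable with $u_j\ge1$ that has a positive coefficient in $E_k$ has a positive coefficient in $\Phi$.*

*Proof.* The values of $E_i$, and its coefficients of variables with $u_j\ge1$, are at most $H_i-1$ in absolute value. All three claims now follow from the identity $\sum_{i\le j}H_1\cdots H_{i-1}(H_i-1)=H_1\cdots H_j-1$. $\square$

To *normalize* an affine function, we replace every variable $y_j$ with a negative coefficient by $u_j-y_j$, and we ignore variables with coefficient zero. The result has the form $\sum_jq_jy_j-R$ with all $q_j>0$. The *items of $y_j$* are $u_j$ items of weight $q_j$.

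## 3. Hardness results under binary encodings

Under binary encodings only the ranges of the variables must be small, since they become numbers of items.

**Theorem 3.1.** *Assume ETH. There is a constant $\delta>0$ such that neither DeRi nor MACH in binary encoding can be solved in time $2^{2^{\delta d}}L^{\delta d+O(1)}$.*

### 3.1. Turning a test into instances of DeRi and MACH

**Lemma 3.2.** *Consider a test of size $s$ and length $\lambda$, and let $u$ bound $G$, $h$, and all its ranges. One can construct instances of DeRi and MACH with $O(s+G)$ types and at least $h$ items, in which the optimal value is $1$ if some vector passes the test and is $0$ otherwise. The construction takes time polynomial in $s$, $\lambda$, and $u$.*

*Proof.* Build a program with inputs $x_0,\dots,x_{G-1}$ that guesses the query indices, fetches the queried values, and runs the test. Fetching takes $O(G)$ instructions: multiply each $x_i$ by an indicator bit and add up.

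Apply Lemma 2.2 to the equations of this program, followed by the function "output minus $1$." Put

$$X=(h+1)^G,\qquad \xi=\sum_i(h+1)^ix_i,$$

and normalize $\xi+X\Phi$ to $\sum_jq_jy_j-R$. The function $\xi+X\Phi$ is negative when all original variables are zero, so $R>0$. It takes a value in $[0,X)$ exactly when $\Phi=0$, and that value is $\xi$. Call the items of the variables $y_j$ *ordinary*. Then for $0\le\xi<X$, the number $R+\xi$ is a subset sum of the ordinary items if and only if the vector encoded by $\xi$ fails the test. The coefficient of $x_0$ is nonzero, so there are at least $h$ ordinary items.

We finish as in [5]. The follower gets the ordinary items and one extra item of weight $1/2$, with profits equal to weights. The extra item is worth $1$ to the leader, and all other items are worth $0$ to him. For DeRi we set $A=0$, $C=R$, and $C'=R+X-1$. For MACH we set $C=R+X-1$ and give the leader $h$ items of weight $(h+1)^i$ for each $i<G$.

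In both cases the leader can leave the follower any integer capacity in $[R,R+X)$, and no other. If this capacity is a subset sum of the ordinary items, then every optimal packing fills it and omits the extra item. Otherwise every packing of ordinary items leaves room for the extra item, so every optimal packing contains it. $\square$

### 3.2. The hardness proof for DeRi and MACH

**Lemma 3.3.** *Let $g$ be a power of two with $2\le g\le\ell$, and let $w=N/g$. From an instance of SPARSE-SAT one can construct in polynomial time a test on $g$ registers with $h=2^w-1$, which some vector passes if and only if the formula is satisfiable. The test can be given either of the following forms:*

*(a) size $O(\ell)$, ranges $2^{O(w)}$, and length polynomial in $N$;*

*(b) size $O(g\ell)$ and length $O(w)$.*

*Proof.* Each register holds the truth values of $w$ consecutive variables. By repeating literals and clauses, we obtain a list of exactly $N$ clauses with three literals each. Encode a clause as a digit in base $(2N)^3$. Cut the list into $g\ell$ pieces of $N/(g\ell)$ digits, so that each piece is a constant with $O(w)$ bits.

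The test guesses a piece and a position, and extracts the clause by Lemma 2.1(a). It has three queries. It outputs $1$ if they address the registers of the three variables in the clause, and if the corresponding bits falsify all three literals. Apart from the selection of the piece, this needs size $O(\ell)$, ranges $2^{O(w)}$, and length $O(w)$. Exactly the satisfying assignments pass.

For (b), select the piece by Lemma 2.1(b). For (a), arrange the pieces in $g$ rows and $\ell$ columns, and compute indicator bits for the guessed row and column. One affine instruction per row gives its entry in the guessed column. Multiply these $g$ values by the row indicators and add up. $\square$

Now apply Lemma 3.2 to the test from Lemma 3.3(a) with $g=\ell$. For an absolute constant $\kappa$, we obtain in time $2^{O(N/\log N)}$ an instance with

$$d\le\kappa\log N,\qquad 2^{N/(2\log N)}-1\le L\le2^{\kappa N/\log N}. \tag{2}$$

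An algorithm with running time (1) would then decide SPARSE-SAT in time

$$2^{N^{\delta\kappa}}\cdot2^{\delta\kappa^2N+o(N)}. \tag{3}$$

For $\delta<\min\{1/\kappa,\gamma/\kappa^2\}$ this contradicts ETH. This proves Theorem 3.1.

## 4. Hardness results under unary encodings

Theorem 3.1 does not extend to unary encodings, under which DeRi and MACH are polynomially solvable [5]. For DNeg the entire lower bound survives.

**Theorem 4.1.** *Assume ETH, and consider DNeg in unary encoding with $d$ distinct follower's weights.*

*(a) There is a constant $\delta>0$ such that the problem cannot be solved in time $2^{2^{\delta d}}L^{\delta d+O(1)}$.*

*(b) Even if all leader's weights lie in $\{1,A+1\}$, the problem cannot be solved in time $2^{2^{o(d)}}L^{O(1)}$.*

### 4.1. Turning a test into an instance of DNeg

In Lemma 3.2 every register occupies its own digit of the capacity, which therefore exceeds $h^G$. We now let all registers share a constant number of digits. They are kept apart by the strict convexity of the square, as in Behrend's construction [2]; a related use of non-averaging sets appears in [15]. The two kinds of items in a register resemble the padding and dummy items of [5].

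**Lemma 4.2.** *Consider a test of size $s$ and length $\lambda$, and convex functions $f_0,\dots,f_{G-1}:\{0,\dots,h\}\to\mathbb Z$ with absolute values at most $\varphi$. In time polynomial in $G$, $h$, $\varphi$, and $2^\lambda$, one can construct a unary instance of DNeg with $O(s+G)$ types and at least $h$ items that has the following property. The leader can keep the objective value below $B$ if and only if some vector $x$ passes the test and satisfies $\sum_if_i(x_i)\le0$. If $\varphi=0$, then all leader's weights lie in $\{1,A+1\}$.*

*Proof.* We make $r$ copies of the registers, called *banks*, one for each query. For register $i$ in bank $\nu$ we introduce variables $y_{\nu i},y'_{\nu i}\in\{0,\dots,h\}$, a reading bit $e_{\nu i}$, and an overflow bit $o_{\nu i}$. For every bank we require

$$\sum_i(e_{\nu i}+o_{\nu i})\le1, \tag{4}$$

$$\sum_ii^k\,(y_{\nu i}+y'_{\nu i})=\sum_ii^k\,\bigl(he_{\nu i}+(h+1)o_{\nu i}\bigr)\qquad\text{for }k=0,1,2, \tag{5}$$

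$$\iota_\nu=\sum_ii\,e_{\nu i},\qquad z_\nu=\sum_iy_{\nu i}. \tag{6}$$

Here $0^0=1$, and a slack bit turns (4) into an equation.

If no reading or overflow bit of bank $\nu$ is set, then (5) forces all its variables $y_{\nu i},y'_{\nu i}$ to vanish. If a bit of register $j$ is set, then (5) gives

$$\sum_i(i-j)^2(y_{\nu i}+y'_{\nu i})=0.$$

Hence only register $j$ is used, and $y_{\nu j}+y'_{\nu j}$ equals $h$ for a reading bit and $h+1$ for an overflow bit. Conversely, all such choices satisfy (4) and (5).

We run the test on the inputs (6). By $O(1)$ further instructions we compute a bit that equals $1$ exactly in the following cases:

- (i) some overflow bit is set;
- (ii) every bank has a reading bit set, and two queries have equal indices but different values;
- (iii) every bank has a reading bit set, and the test outputs $1$.

Our system consists of (4)–(6), the equations of all these instructions, and the requirement that the final bit is $1$. As the last equation we append the sum of the equations (5) for $k=0$ over all banks. It is redundant, but all $y_{\nu i}$ and $y'_{\nu i}$ have coefficient $1$ in it.

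The system has $O(s+G)$ variables, and the product of its heights is $(2^\lambda Gh)^{O(1)}$. Apply Lemma 2.2 and normalize $\Phi$ to $\sum_jq_jy_j-B$. By Lemma 2.2(c), none of the variables $y_{\nu i},y'_{\nu i}$ is complemented or ignored. The system has a solution of kind (i), so $B>0$.

The DNeg instance consists of the items of all variables, with follower's weights $q_j$ and follower's capacity $B$. Packings of weight exactly $B$ correspond to solutions of the system. The items of $y_{\nu i}$ and $y'_{\nu i}$ are called *register items*. Put

$$J=rGh,\qquad K=2\varphi(J+1)+G\varphi+1,\qquad A=JK-\sum_if_i(0).$$

The leader's weights are as follows.

- For $j=1,\dots,h$, the $j$th item of $y'_{1i}$ has leader's weight $K+f_i(j)-f_i(j-1)$. By convexity, these weights are nondecreasing in $j$.
- All other register items have leader's weight $K$.
- All remaining items have leader's weight $A+1$.

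By Lemma 2.2(b), the number of items and all coefficients are polynomial in $G$, $h$, $\varphi$, and $2^\lambda$. If $\varphi=0$, then $K=1$.

(Proof of if.) Suppose that $x$ passes and $\sum_if_i(x_i)\le0$. In every bank the leader removes $h-x_i$ items of $y_{\nu i}$ and the first $x_i$ items of $y'_{\nu i}$. Their total leader's weight is $A+\sum_if_i(x_i)\le A$.

Suppose the follower could reach $B$. Every register retains just $h$ items, so (i) is impossible. Thus every bank has a reading bit set, and the follower takes all $h$ remaining items of the register being read. This gives $z_\nu=x_{\iota_\nu}$ for all $\nu$, which excludes (ii) and (iii).

(Proof of only if.) Consider a move of the leader after which the follower cannot reach $B$. Since $(J+1)(K-2\varphi)>A$, the leader removes at most $J$ of the $2J$ register items, and he removes no other item. If some register retained more than $h$ items, the follower would reach $B$ by (i). Hence each of the $rG$ registers retains exactly $h$ items.

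Let $x_{\nu i}$ be the number of remaining items of $y_{\nu i}$. The follower can realize any query indices, with values $z_\nu=x_{\nu,\iota_\nu}$, and any guesses of the test. By (ii) all banks hold the same vector $x$, and by (iii) this vector passes. The leader has removed $J$ items, among them $x_i$ items of $y'_{1i}$. By convexity their total leader's weight is at least $A+\sum_if_i(x_i)$. Therefore $\sum_if_i(x_i)\le0$. $\square$

Part (b) of Theorem 4.1 follows at once. For constant $g$, Lemmas 3.3(b) and 4.2 with $\varphi=0$ produce instances with $d=O(g\log N)$. Their length and construction time are at most $2^{\kappa N/g}$ for an absolute constant $\kappa$. An algorithm with running time $2^{2^{o(d)}}L^c$, where $c\ge1$, would decide SPARSE-SAT in time $2^{c\kappa N/g+o(N)}$. For $g>c\kappa/\gamma$ this contradicts ETH.

### 4.2. How to verify a square

For part (a) we need size $O(\ell)$ and length $O(N/\ell)$ simultaneously, and neither form of Lemma 3.3 achieves this. We will move the formula from the test into the functions $f_i$. The price is that the test has to verify squares. Put

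$$w=N/\ell,\qquad m=8w/\ell.$$

Choose a prime $p$ with $m4^\ell<p\le2m4^\ell$ and a primitive root $\zeta$ modulo $p$. Both can be found in time polynomial in $N$. For the rest of section 4, digits refer to the base $\beta=mp^2$, and $h=\beta^m-1$. Note that $\log\beta=\Theta(\ell)$ and $2^w\le h+1\le2^{O(w)}$.

For $0\le v\le h$ let $P_v(X)=\sum_{j<m}v[j]X^j$. Call $v$ *thin* if $v[j]<2^\ell$ for all $j$ and $v[j]=0$ for $j\ge m/2$. In that case $P_v^2$ has degree less than $m$ and coefficients less than $p$. These coefficients are then the digits of $v^2$.

We use Bluestein's observation [3] that a Fourier transform consists of two pointwise scalings and one convolution with a *fixed* sequence. A program can check a scaling at one guessed position, and it can do the convolution in a single affine instruction. Define

$$\chi_j=\zeta^{j^2}\bmod p,\qquad Z=\sum_{j=1}^{2m-1}\bigl(\zeta^{-(j-m)^2}\bmod p\bigr)\beta^j.$$

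For $v,t,v',t'\in\{0,\dots,h\}$ consider the following conditions.

- (C1) The number $v$ is thin, and $t[j]<p$ for all $j<m$.
- (C2) For all $j<m$, we have $v'[j]=(\chi_j\,v[j])\bmod p$ and $t'[j]=(\chi_j\,t[j])\bmod p$.
- (C3) For all $j<m$, we have $\bigl(\chi_j\cdot(v'Z)[m+j]\bigr)^2\equiv\chi_j\cdot(t'Z)[m+j]\pmod p$.

**Lemma 4.3.** *Conditions (C1)–(C3) imply $t=v^2$. Conversely, for every thin $v$ they hold with $t=v^2$ and suitable $v',t'$.*

*Proof.* Assume (C2). Every coefficient in the convolution of the digits of $v'$ and $Z$ is less than $mp^2=\beta$, so the product $v'Z$ has no carries. For $j<m$ we get

$$\chi_j\cdot(v'Z)[m+j]\equiv\sum_{k<m}v[k]\,\zeta^{j^2+k^2-(j-k)^2}=P_v(\zeta^{2j})\pmod p,$$

and likewise for $t$. Thus (C3) says that $P_v^2-P_t$ vanishes modulo $p$ at $\zeta^0,\zeta^2,\dots,\zeta^{2m-2}$. These $m$ points are distinct, because $p-1\ge2m$.

Under (C1), both $P_v^2$ and $P_t$ have degree less than $m$ and coefficients in $[0,p)$. So under (C1) and (C2), condition (C3) is equivalent to $P_v^2=P_t$, and hence to $t=v^2$. Finally, if $v$ is thin, then $t=v^2$ satisfies (C1), and (C2) defines $v'$ and $t'$. $\square$

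### 4.3. The hardness proof for unary DNeg

Take an instance of SPARSE-SAT and discard unused variables. Split the clauses into $\ell$ *groups* of at most $w$ clauses. The *signature* of a variable is the set of groups in which it occurs. There are at most $\ell^3$ signatures.

Partition the variables of each signature into *blocks* of $\ell$ variables and at most one smaller block. The variables of a group then form a union of blocks, whose number is at most

$$3w/\ell+\ell^3\le m/2.$$

Number the blocks of each group from $0$, and fix an order of the variables inside each block. An assignment to the variables of group $i$ is encoded by the thin number whose $j$th digit lists the truth values in the $j$th block of the group; unused bits are zero. Let $T_i$ be the set of encodings of those assignments that satisfy all clauses of group $i$. It can be computed in time $2^{O(w)}$.

For each group $i$ we use four registers $v_i,t_i,v'_i,t'_i$, so that $G=4\ell$. We require (C1)–(C3) for each of these quadruples, and one further condition.

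- (C4) Digits of the numbers $v_i$ that belong to the same block are equal.

To check (C4), give each position $(i,j)$ a pointer $(i^*,j^*)$ to the first position that belongs to the same block. Unused positions point to themselves. The pointers of group $i$ are stored in the constant

$$\Pi_i=\sum_{j<m}(i^*m+j^*)\beta^j.$$

Since $\ell m\le\beta$, each pointer occupies one digit.

The test guesses $i<\ell$ and $j<m$. It selects $\Pi_i$ and extracts $(i^*,j^*)$. It also extracts $\chi_j$ from the constant $\sum_{k<m}\chi_k\beta^k$. It outputs $1$ if its five queries address $v_i,t_i,v'_i,t'_i,v_{i^*}$, and if either $v_i[j]\ne v_{i^*}[j^*]$ or one of (C1)–(C3) is violated at position $j$. A vector passes exactly if it satisfies (C1)–(C4).

The test uses the following operations:

- one selection among $\ell$ constants with $O(w)$ bits;
- two multiplications by the constant $Z$;
- $O(1)$ digit extractions from numbers below $\beta^{4m}$;
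- $O(1)$ arithmetic operations and comparisons on numbers with $O(\ell)$ bits.

By Lemma 2.1, it has size $O(\ell)$ and length $O(w+\ell^2)=O(w)$.

It remains to define the cost functions. Registers $v'_i$ and $t'_i$ get the zero function, and register $t_i$ gets $t\mapsto-t$. Register $v_i$ gets

$$v\mapsto\begin{cases}v^2&\text{if }v\in T_i,\\ v^2+1&\text{otherwise.}\end{cases}$$

This function is convex, because the second differences of $v^2$ equal $2$ and those of a 0-1 function are at least $-2$. We may take $\varphi=h^2+1$.

We claim that some vector passes the test with total cost at most $0$ if and only if the formula is satisfiable.

(Proof of if.) Let $v_i$ encode the restriction of a satisfying assignment to group $i$. Choose $t_i,v'_i,t'_i$ by Lemma 4.3. Then (C1)–(C4) hold, and the total cost is $0$.

(Proof of only if.) By Lemma 4.3, a passing vector has $t_i=v_i^2$ for all $i$. Its total cost is therefore the number of groups with $v_i\notin T_i$. If this is at most $0$, then every $v_i$ encodes a satisfying assignment of its group. By (C4) these assignments agree on shared variables, and together they satisfy the formula.

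Lemma 4.2 now produces, in time $2^{O(w)}$, an equivalent unary instance of DNeg that satisfies (2) for a suitable constant $\kappa$. The estimate (3) completes the proof of Theorem 4.1(a).

## 5. Matching algorithms

**Theorem 5.1.** *Problems DeRi, MACH, and DNeg in binary encoding can be solved in time $L^{O(d)}$, and also in time $2^{2^dd^{O(1)}}L^{O(1)}$.*

We use three classical results.

- (Kannan [17].) An integer program with $k$ variables can be solved in time $k^{O(k)}$ times a polynomial in its length.
- (Frank and Tardos [13].) Given $\alpha\in\mathbb Q^k$ and a positive integer $\nu$, one can find in polynomial time a vector $\bar\alpha\in\mathbb Z^k$ with $\|\bar\alpha\|_\infty\le2^{4k^3}\nu^{k(k+2)}$, such that $\alpha\cdot v$ and $\bar\alpha\cdot v$ have the same sign for all $v\in\mathbb Z^k$ with $\|v\|_1<\nu$.
- (Lenstra, Lenstra, and Lovász [21].) For a rational lattice of rank $d$, one can find in polynomial time a basis whose Euclidean lengths have product at most $\Gamma:=2^{d^2}$ times the determinant of the lattice.

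### 5.1. A common formulation

**Lemma 5.2.** *Let $P(x)=\{y\in\mathbb R^d:My\le q+Ex\}$ be given by $\mu=O(d)$ integer inequalities, which include $0\le y_j\le n$. Let $Q$ be a rational polyhedron in $O(d)$ variables $(x,x')$ on which $\|x\|_\infty\le n$. One can find an integer point of $Q$ with $P(x)\cap\mathbb Z^d=\emptyset$, or decide that there is none, in time $2^{2^dd^{O(1)}}$ times a polynomial in $n$ and the input length.*

We first derive Theorem 5.1. From now on, vectors count items of each type. By binary search it suffices to decide whether the leader can achieve a value $U$. We scale objective functions and constraints to have integer coefficients.

In DNeg, let $u_j$ be the number of items of type $j$. The leader removes the $x_j$ cheapest of them, at a cost that is convex and piecewise linear in $x_j$. The polyhedron $Q$ states that $0\le x\le u$, that $x'_j$ is at least every linear piece of this cost, and that $\sum_jx'_j\le A$. The polytope $P(x)$ states that $0\le y\le u-x$ and $U+1\le b\cdot y\le B$.

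In MACH and DeRi, the follower effectively maximizes one linear function $\psi$. It is a large multiple of his own profit, plus or minus the leader's profit according to the scenario. The parameter vector consists of the leader's move and a reply $\hat y$. The polyhedron $Q$ states that both are feasible and give the leader at least $U$. The polytope $P$ consists of the feasible replies with $\psi(y)\ge\psi(\hat y)+1$.

In DeRi the capacity need not be bounded by $n$. However, in terms of the original weights, the set of feasible replies changes only at the capacities $\lceil b\cdot y\rceil$, and the leader's objective is affine in between. So some optimal capacity equals $C$, $C'$, $\lceil b\cdot y\rceil$, or $\lceil b\cdot y\rceil-1$. Each of these has the form

$$C_0+v_0+\sum_j\lfloor b_j\rfloor v_j$$

with $C_0\in\{0,C,C'\}$ and integers $v_0,\dots,v_d$ of absolute value at most $n$. We substitute this expression for each of the three values of $C_0$.

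Enumerating all bounded vectors gives the time $L^{O(d)}$, and Lemma 5.2 gives the second bound. The rest of the section proves that lemma. As in [11, 18], we guess directions in which the polytope is thin. We limit their number by a parity argument in the spirit of [10].

### 5.2. How to certify that the follower has no reply

We may assume $n\ge4$. Apply the result of Frank and Tardos with $\nu=O(dn)$ to every row of $P(x)$ other than the bounds $0\le y_j\le n$. This preserves $P(x)\cap\mathbb Z^d$ for all integer $x$ with $\|x\|_\infty\le n$. For such $x$ and for $p\in P(x)$, the shifted slacks

$$\sigma_i(p)=1+q_i+E_ix-M_ip$$

then lie in an interval $[1,\Delta]$ with $\log\Delta=d^{O(1)}\log n$.

The *scale* of $p$ is the vector $\rho$ of powers of two with $\rho_i\le\sigma_i(p)<2\rho_i$. There are at most $2^H$ possible scales, where $H=\mu\lceil\log(1+\log\Delta)\rceil$. Each scale defines a Euclidean norm by $\|v\|_\rho^2=\sum_i(M_iv/\rho_i)^2$.

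For each scale, compute a reduced basis $e_1,\dots,e_d$ of $\mathbb Z^d$ and its dual basis $c_1,\dots,c_d\in\mathbb Z^d$. Cramer's rule and Hadamard's inequality give

$$|c_j\cdot v|\;\|e_j\|_\rho\le\Gamma\|v\|_\rho\qquad\text{for all }v\in\mathbb R^d. \tag{7}$$

Let $\mathcal C$ be the set of all these dual vectors. It has at most $d2^H$ elements and does not depend on $x$. Put

$$\theta=dH,\qquad\tau_r=\tfrac1d\,(2^{H+2}\Gamma)^{1-r},\qquad W_0=\Gamma\mu2^{\theta+H+2}/\tau_d,\qquad W=2W_0+1.$$

A *pair* is an element $(p,z)$ of $P(x)\times\mathbb Z^d$. A *window* is an element $(c,t)$ of $\mathcal C\times\mathbb Z$. It *catches* the pair if

$$t\le c\cdot p\le t+W\qquad\text{and}\qquad c\cdot(p-z)\notin2^\theta\mathbb Z.$$

**Lemma 5.3.** *If $P(x)\cap\mathbb Z^d=\emptyset$, then there are at most $d^22^d$ windows that together catch all pairs.*

*Proof.* We start with two observations.

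*(A) For every $p\in P(x)$, the basis of its scale $\rho$ has an index $j$ with $c_j\cdot p\notin\mathbb Z$ and $\|e_j\|_\rho\ge1/d$.*

Indeed, the integer point $y=\sum_j\lfloor c_j\cdot p\rfloor e_j$ lies outside $P(x)$, so $\sigma_i(y)\le0$ for some $i$. Then $M_i(y-p)\ge\rho_i$, and

$$1\le\|p-y\|_\rho\le\sum_j\bigl(c_j\cdot p-\lfloor c_j\cdot p\rfloor\bigr)\|e_j\|_\rho.$$

One of the summands is at least $1/d$, which proves (A).

For a set $S$ of pairs, let $\operatorname{mid}(S)\supseteq S$ consist of the midpoints of any two members, possibly equal, whose second components are congruent modulo $2$. Every member of the iterate $\operatorname{mid}^k(S)$ is a pair, and it is an average of $2^k$ members of $S$ with repetitions allowed.

*(B) For every $S$ there is a set $D\subseteq\operatorname{mid}^H(S)$ with $|D|\le2^d$, such that every $(p,z)\in S$ has some $(p^*,z^*)\in D$ with $\sigma(p)\le2^{H+1}\sigma(p^*)$.*

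To see this, keep one member of $S$ for each scale that occurs. This loses at most a factor of $2$ in each slack. Then repeat the following step $H$ times: match as many members of equal parity as possible, and replace any two matched members by their midpoint. At most $2^d$ members stay unmatched, so each step at least halves the excess of their number over $2^d$. Each step loses at most another factor of $2$ in each slack. This proves (B).

We now proceed in rounds $r=1,\dots,d+1$. Let $S_r$ be the set of pairs not caught in earlier rounds. Apply (B) to $R_r=\operatorname{mid}^{(d+1-r)H}(S_r)$ to obtain $D_r$. For $(p^*,z^*)\in D_r$ with scale $\rho$, call the index $j$ *long* if $\|e_j\|_\rho\ge\tau_r$, and *short* otherwise. Let $V_r(p^*)$ be the span of the $e_j$ with short index. It is the common kernel of the $c_j$ with long index.

If $r\le d$, we select the window $(c_j,\lfloor c_j\cdot p^*\rfloor-W_0)$ for every member of $D_r$ and every long index $j$. In total these are at most $d^22^d$ windows. Every $p\in P(x)$ with

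$$\sigma(p)\le2^{\theta+H+1}\sigma(p^*) \tag{8}$$

satisfies $\|p-p^*\|_\rho\le\mu2^{\theta+H+2}$. By (7), the value $c_j\cdot p$ then lies in the interval of the window selected for $p^*$ and $j$.

We claim that $\dim V_r(p^*)\le d-r$ for all members of $D_r$. For $r=1$ this follows from (A). Now let $(p',z')\in D_{r+1}$ have scale $\rho'$. Since $D_{r+1}\subseteq R_r$, there is a member $(p^*,z^*)\in D_r$, of scale $\rho$ say, with $\sigma(p')\le2^{H+1}\sigma(p^*)$.

The pair $(p',z')$ is an average of $2^\theta$ pairs $(p,z)\in S_{r+1}$. Each of them has $\sigma(p)\le2^\theta\sigma(p')$, and hence satisfies (8). None of them was caught, so $c_j\cdot(p-z)\in2^\theta\mathbb Z$ for every long index $j$ of $p^*$. Averaging, and using that $z'$ is integral, we obtain

$$c_j\cdot p'\in\mathbb Z\qquad\text{for every long index }j\text{ of }p^*. \tag{9}$$

Next, $\rho'\le2^{H+2}\rho$ implies $\|v\|_\rho\le2^{H+2}\|v\|_{\rho'}$ for all $v$. If $e'$ is a basis vector of $p'$ with short index and $j$ is a long index of $p^*$, then (7) gives

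$$|c_j\cdot e'|<\Gamma2^{H+2}\tau_{r+1}/\tau_r=1.$$

This integer is therefore zero, and $V_{r+1}(p')\subseteq V_r(p^*)$.

Suppose the two spaces were equal. By (A), some dual vector $c'$ of $p'$ with long index has $c'\cdot p'\notin\mathbb Z$. It would vanish on $V_r(p^*)$, so $c'=\sum_j(c'\cdot e_j)c_j$ would be an integer combination of the vectors in (9). This contradiction proves the claim.

For $r=d+1$ the claim forces $D_{d+1}=\emptyset$, and hence $S_{d+1}=\emptyset$. $\square$

### 5.3. How to find the leader's move

We enumerate all lists $c^1,\dots,c^T\in\mathcal C$ with $0\le T\le d^22^d$, and we treat the offsets $t_1,\dots,t_T$ of the windows as integer unknowns. Let $\mathcal F$ consist of the following affine functions of $p\in\mathbb R^d$:

$$q_i+E_ix-M_ip\quad(1\le i\le\mu),\qquad c^k\cdot p-t_k-j\quad(1\le k\le T,\ j=0,\dots,W).$$

Their linear parts do not depend on $(x,t)$. For every minimal subfamily with linearly dependent linear parts, fix a nontrivial integer combination in which $p$ cancels. This yields at most $(|\mathcal F|+1)^{d+1}$ affine functions of $(x,t)$, which we call *circuit functions*.

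The signs of the circuit functions determine which sign patterns $\mathcal F$ attains on $\mathbb R^d$. Indeed, a sign pattern is a system of weak and strict inequalities. By Motzkin's transposition theorem, it is infeasible exactly if some nonnegative combination cancels $p$ and leaves a false inequality. After decomposing this combination into extreme rays, we may assume that it has minimal support.

We enumerate all sign vectors of the circuit functions and all residue vectors $t\bmod2^\theta$. Recall that $k$ affine functions in $k'$ variables have at most $(2k+1)^{k'}$ sign vectors, which can be listed incrementally by linear programming. For each choice we search for an integer vector $(x,x',t)$ with these signs and residues and with $(x,x')\in Q$. If we find one, we check whether $P(x)\cap\mathbb Z^d=\emptyset$, and if so we output it. Both steps are integer programs with $O(d+T)$ variables.

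Suppose that a solution with parameter $x^*$ exists, and let $(c^k,t^*_k)$ be its windows from Lemma 5.3. In some iteration we find a vector $(x,t)$ with the same circuit signs and residues as $(x^*,t^*)$. Assume for contradiction that $y\in P(x)\cap\mathbb Z^d$.

The sign pattern of $\mathcal F$ at $y$ under $(x,t)$ is attained at some real point $p$ under $(x^*,t^*)$. In particular $p\in P(x^*)$, so some window $k$ catches $(p,y)$. The equality of signs gives $t_k\le c^k\cdot y\le t_k+W$. Hence $c^k\cdot y=t_k+j$ for an integer $j\in[0,W]$, and the equality of signs also gives $c^k\cdot p=t_k^*+j$. But then

$$c^k\cdot(p-y)=t_k^*-t_k\in2^\theta\mathbb Z,$$

a contradiction. So the algorithm is correct.

The quantities $H$, $\theta$, and $\log W$ are all at most $d^{O(1)}\log\log n$. The number of iterations is therefore at most $(\log n)^\eta$ with $\eta=2^dd^{O(1)}$. If $\log n\le\eta^2$, this is at most $\eta^{2\eta}=2^{2^dd^{O(1)}}$. Otherwise it is at most $(\log n)^{\sqrt{\log n}}=O(n)$. This completes the proofs of Lemma 5.2 and Theorem 5.1.

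**Corollary 5.4.** *Consider DNeg in unary or binary encoding, or DeRi or MACH in binary encoding.*

*(a) For every fixed $\varepsilon>0$, the instances with $d\le(1-\varepsilon)\log\log L$ are solvable in polynomial time.*

*(b) Under ETH, there is a constant $\kappa'$ such that the instances with $d\le\kappa'\log\log L$ are solvable in time $L^{O(\log\log L)}$, but not in time $L^{o(\log\log L)}$.*

*Proof.* In (a) we have $2^dd^{O(1)}=o(\log L)$. The upper bound in (b) is enumeration. For the lower bound, the instances in (2) satisfy $\frac12\log N\le\log\log L\le\log N$ for large $N$. Hence they have $d\le2\kappa\log\log L$, and time $L^{o(\log\log L)}$ would mean time $2^{o(N)}$ for SPARSE-SAT. $\square$

## 6. Conclusions

Under ETH, we have determined how the running time of three bilevel knapsack variants depends on the number $d$ of item types, up to constant factors in front of $d$. The better of enumeration and a doubly exponential algorithm is essentially optimal. For DNeg this remains true in unary encoding, where the follower's own problem is easy.

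Two questions remain. First, the proof of Theorem 4.1(a) uses many distinct leader's weights. If there are only two, we obtain the doubly exponential bound of Theorem 4.1(b), but not the product bound (1). Does (1) hold in this case as well? Second, we made no attempt to optimize the constant $\kappa'$ in Corollary 5.4. It would be interesting to know whether the jump occurs at $d=(1+o(1))\log\log L$.
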